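# THE EXACT FIRST-ORDER ERROR OF SEQUENTIALLY TUNED AVERAGES OF CENTRAL FINITE DIFFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a univariate derivative by averaging noisy central finite differences. Existing pilot-based schemes match the first-order mean squared error of an oracle that knows the best common perturbation size. We show that choosing each size from the preceding outputs does strictly better, and we determine by how much. Suppose the function is thrice continuously differentiable with non-zero third derivative, and the noise is independent and uniformly square integrable with positive, continuous variance. Among rules that choose a small perturbation size and a nonnegative weight before each run, the least first-order error is $\kappa$ times the oracle's. The constant $\kappa$ is universal, is defined by an ordinary differential equation, and satisfies $0.84<\kappa<0.85$. The lower bound covers even rules that know the model. An equally weighted scheme that does not know the model attains it in the limit of a vanishing pilot fraction.

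## 1 INTRODUCTION

This paper concerns derivative estimation for a simulation model that returns only noisy function values. The standard tool is the central finite-difference (CFD) estimator, whose perturbation size trades bias against variance. With $n$ differencing pairs, a size of order $n^{-1/6}$ gives a mean squared error (MSE) of order $n^{-2/3}$ (Fox and Glynn 1989, Zazanis and Suri 1993). The best common size depends on the unknown third derivative and noise variance. We call the MSE at that size the oracle MSE.

Li and Lam (2020) proposed to estimate these two quantities from a pilot and then run CFD at the plug-in size. Their Theorem 3 states that, for five-times continuously differentiable functions, the ratio of the resulting MSE to the oracle MSE tends to one as $n\to\infty$ and then the pilot fraction tends to zero. Li, Lam, and Peng (2026) give a complete development, again with limiting ratio one, and extend it to several dimensions. They also show that random sizes and unequal positive weights, when fixed in advance, do not improve the worst-case MSE. Other work changes the form of the estimator. Lam, Zhang, and Zhang (2023) optimize weights of unrestricted sign along predetermined sizes, and Liang, Liu, and Zhang (2024) transform and reuse the pilot outputs. Lam, Li, and Zhang (2021) study minimax risk for fixed designs.

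We keep the form of the estimator in Li and Lam (2020), a plain average of central differences taken after a pilot, and change only how the sizes are selected. We assume three continuous derivatives, a non-zero third derivative, and independent, uniformly square integrable noise with positive, continuous variance. Our main result, Theorem 3, replaces the limiting ratio one by a universal constant $\kappa\in(0.84,0.85)$. If the third derivative is Hölder continuous, the explicit pilot fraction $1/\log n$ achieves this ratio. Theorem 2 shows that $\kappa$ cannot be lowered by any rule that chooses a small size and a nonnegative weight before each run, even with full knowledge of the model. To our knowledge, neither the improvement over the oracle nor the matching bound was known. The proofs adapt the verification method of stochastic control (Fleming and Soner 2006) to a value function that we construct.

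The constant $\kappa$ measures what tuning can achieve, and it is not a bound for arbitrary estimators. Negative weights can cancel the leading bias. Indeed, our pilot uses Richardson extrapolation, which in the Hölder case has an MSE of smaller order than $n^{-2/3}$. Moving the center of the difference can also cancel the bias. We show that, for five-times continuously differentiable functions, this yields an MSE of order at most $n^{-4/5}$ when the second derivative is non-zero. When the second derivative is zero, $\kappa$ remains optimal.

Section 2 defines the class of tuning rules, and Section 3 describes our scheme. Section 4 analyzes the pilot. Section 5 proves the lower bound and the main theorem. Section 6 bounds $\kappa$, Section 7 treats moving centers, and Section 8 concludes.

## 2 SETTING AND MOTIVATION

A query at $x\in\mathbb R$ returns $\hat f(x)$, with mean $f(x)$ and variance $\sigma^2(x)$. Each query uses fresh, independent randomness. The target is $\theta=f^{(1)}(x_0)$. One run with perturbation size $\delta>0$ outputs
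$$Y(\delta)=\frac{\hat f(x_0+\delta)-\hat f(x_0-\delta)}{2\delta}=\theta+b(\delta)+\frac{\epsilon(\delta)}{\delta},$$
where $b(\delta)$ is the bias and $\epsilon(\delta)$ has mean zero and variance $\eta^2(\delta)$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Assumption 1** The function $f$ is thrice continuously differentiable near $x_0$, and $B=f^{(3)}(x_0)/6\neq0$.

**Assumption 2** We have $\sigma^2(x)\to\sigma^2(x_0)\in(0,\infty)$ as $x\to x_0$. The variables $(\hat f(x)-f(x))^2$ are uniformly integrable over $x$ near $x_0$.

Assumption 1 asks for two fewer derivatives than Li and Lam (2020). Uniform integrability is not among their stated hypotheses. It holds for additive noise with a fixed law of finite variance, and whenever some moment of order greater than two is locally bounded.

Under these assumptions, as $r\to0$ and $\delta\to0$,
$$\omega(r):=\sup_{0<\delta\le r}|b(\delta)/\delta^2-B|\to0,\qquad \eta^2(\delta)\to\eta^2:=\sigma^2(x_0)/2 .$$
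Let $a_n=(B\eta^2/n)^{1/3}$, with the real cube root. The first-order oracle MSE is
$$R_n=\min_{\delta>0}\Big\{B^2\delta^4+\frac{\eta^2}{n\delta^2}\Big\}=3\Big(\frac{|B|\sigma^2(x_0)}{4n}\Big)^{2/3}=3\cdot2^{-2/3}a_n^2. \tag{1}$$

Fix any $\bar\delta\in(0,\infty)$ such that $\inf_{0<\delta\le\bar\delta}b(\delta)/(B\delta^2)>0$. Every sufficiently small $\bar\delta$ qualifies.

**Definition 1** A *tuning rule* makes $n$ runs. Before run $k$ it selects $\delta_k\in(0,\bar\delta]$ and $w_k\ge0$, using the earlier evaluations and any independent randomization. It then observes $Y_k=Y(\delta_k)$. The weights must sum to one, and the output is $\sum_kw_kY_k$. The rule may depend on $n$, on $f$, and on the noise laws. We write $\mathrm{MSE}^*_n$ for the infimum of the MSE over all tuning rules.

A pilot consists of runs with weight zero. Thus the scheme of Li and Lam (2020), with its sizes capped at $\bar\delta$, is a tuning rule.

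The following heuristic explains why (1) can be improved; the proofs do not rely on it. Put $u=B\delta^2/a_n$. Then $(Y(\delta)-\theta)/a_n$ has mean about $u$ and variance about $n/u$. With equal weights, the accumulated scaled error therefore behaves like
$$dX=u\,dt+u^{-1/2}\,dW,\qquad 0\le t\le1,$$
and the goal is to minimize $\mathbb E X_1^2$. A constant $u$ costs $u^2+1/u$, whose minimum gives (1). However, when $X$ is negative, a larger $u$ both corrects the error and reduces the noise. When $X$ is large and positive, further bias is more costly than further noise. A rule that tracks $X$ can exploit both facts.

## 3 OVERVIEW OF THE FEEDBACK PROCEDURE

The optimal rule is described by one function $v$, which does not depend on the model.

**Lemma 1** There is exactly one differentiable $v:\mathbb R\to(0,\infty)$ such that, with $\rho(z)=z+3v(z)$ and $q(z)=2v(z)^2\rho(z)$,
$$3v'=1-q,\qquad 1<q<2. \tag{2}$$
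It decreases from $\infty$ to $0$, and
$$z^-/3\le v\le1+z^-/3,\qquad \rho\le3+z^+,\qquad v^{-2}\le6+2z^+. \tag{3}$$

*Proof.* For $j=1,2$, let $v_j(z)$ be the positive solution of $z=j/(2v^2)-3v$. The condition $1<q<2$ says that $v_1<v<v_2$. We have $-1/3<v_j'<0$, whereas the equation prescribes slope $0$ on $v_1$ and slope $-1/3$ on $v_2$. The closed strip between the curves is therefore forward invariant.

Start solutions in the strip at $z=-1,-2,\dots$. They are locally bounded and $1/3$-Lipschitz, so a subsequence converges locally uniformly to a solution on $\mathbb R$. This solution cannot touch the boundary, since it would lie outside the strip just before doing so.

In the strip, $q$ increases with $v$, so the distance between two solutions is nonincreasing in $z$. Also $v_2-v_1\le1/(3v_2^2)\to0$ as $z\to-\infty$. This proves uniqueness.

The limits of $v$ follow from those of $v_1$ and $v_2$. The lower bound on $v$ follows from $\rho>0$. The upper bounds on $v$ and $\rho$ follow from $6v(0)^3<2$ and $-1/3<v'<0$. Finally, $v^{-2}<2\rho$. □

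The variable $t=3v^3$ satisfies $dt/dz=-3v^2(q-1)$. Hence
$$I(z):=\int_z^\infty\frac{2(q-1)}{\rho}\,dz'=\frac43\int_0^{3v(z)^3}\frac{dt}{q}\le4v(z)^3. \tag{4}$$
For $y>0$, define
$$\phi=\rho^2e^{-I},\qquad \Phi(x,y)=y^2\phi(x/y),\qquad \kappa=\frac{\phi(0)}{3\cdot2^{-2/3}}. \tag{5}$$

**Lemma 2** The function $\Phi$ is smooth and convex on $\mathbb R\times(0,\infty)$. With $v=v(x/y)$,
$$x^+\le\sqrt{\Phi}\le x^++y\sqrt{\phi(0)}, \tag{6}$$
$$\Phi_y=3v\Phi_x,\qquad \Phi_{xx}=2v^2\Phi_x/y, \tag{7}$$
$$0<\Phi_x\le6y+2x^+,\qquad0<\Phi_y\le6y/v,\qquad0<\Phi_{xx}<4. \tag{8}$$

*Proof.* Since $\rho'=2-q$, differentiation gives
$$\phi'=2\rho e^{-I},\qquad\phi''=2qe^{-I}=2v^2\phi',\qquad2\phi-z\phi'=3v\phi'.$$
These identities and (3) give (7) and (8).

Let $\psi=\sqrt\phi$. Its derivative $e^{-I/2}$ is increasing and lies in $(0,1)$. By (4), $|\psi(z)-z|\le3v+\rho I/2\le5v\to0$ as $z\to\infty$. Thus $\psi$ is convex and $z^+\le\psi(z)\le z^++\psi(0)$, which gives (6). The perspective $y\psi(x/y)$ is convex and nonnegative, so its square $\Phi$ is convex. □

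For a remaining budget fraction $\tau\in(0,1]$, put
$$u^*(\tau,x)=\tau^{-1/3}v(x\tau^{-2/3}),\qquad V(\tau,x)=\Phi(x,\tau^{2/3}).$$
By (7), these satisfy the Hamilton–Jacobi–Bellman equation
$$V_\tau=u^*V_x+\frac{V_{xx}}{2u^*}=\min_{u>0}\Big\{uV_x+\frac{V_{xx}}{2u}\Big\}. \tag{9}$$

Our scheme, Feedback CFD (FB-CFD), retains the estimation and minimization stages of Li and Lam (2020). The first stage also produces a reference value $\tilde\theta$, which the second stage uses to track its accumulated error.

**Algorithm 1: Feedback Central Finite-Difference**

*Input.* A budget $n$ and a pilot fraction $\lambda\in(0,1/2]$. Set $m=2\lceil\lambda n/4\rceil$, $N=n-2m$, and $h=\lambda^{-3}n^{-1/6}$.

*E-stage.* Make $m$ runs at size $h$ and $m$ runs at size $2h$. Compute $\tilde\theta$, $\widehat B$, and $\widehat\eta^2$ by (10) below. If $\widehat B\widehat\eta=0$, reset $\widehat B=\widehat\eta=1$. Put $\hat a=(\widehat B\widehat\eta^2/N)^{1/3}$.

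*M-stage.* Set $X_0=0$. For $k=0,\dots,N-1$:

1. Put $\tau_k=1-k/N$.
2. Let $\delta_{k+1}^2$ be the projection of $(\hat a/\widehat B)\,u^*(\tau_k,X_k)$ onto $[\lambda n^{-1/3},\lambda^{-1}n^{-1/3}]$.
3. Observe $Y_{k+1}=Y(\delta_{k+1})$ and set $X_{k+1}=X_k+(Y_{k+1}-\tilde\theta)/(N\hat a)$.

*Output.* $\widehat\theta_{\rm FB}=N^{-1}\sum_{k=1}^NY_k$.

## 4 ESTIMATING MODEL PARAMETERS

Let $\bar Y(h)$ and $\bar Y(2h)$ be the two pilot averages, and let $Y_i(h)$ be the individual outputs at size $h$. We use
$$\begin{gathered}\tilde\theta=\frac{4\bar Y(h)-\bar Y(2h)}3,\qquad \widehat B=\frac{\bar Y(2h)-\bar Y(h)}{3h^2},\\ \widehat\eta^2=\frac2m\sum_{i=1}^{m/2}\min\Big\{\frac{h^2(Y_{2i}(h)-Y_{2i-1}(h))^2}2,\ \frac1\lambda\Big\}.\end{gathered} \tag{10}$$
Call a sequence of pairs $(n,\lambda)$ *admissible* if
$$n\to\infty,\qquad\lambda\to0,\qquad\lambda\ge1/\log n,\qquad\lambda^{-6}\omega(2h)\to0 .$$
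The next theorem shows that the pilot is accurate outside an event whose contribution to the MSE is negligible.

**Theorem 1** Suppose Assumptions 1 and 2 hold. Along an admissible sequence there are events $\mathcal G$, determined by the pilot, such that uniformly on $\mathcal G$,
$$\tilde\theta-\theta=o(n^{-1/3}),\qquad\widehat B-B=o(1),\qquad\widehat\eta^2-\eta^2=o(1).$$
Moreover, $\mathbb E[(\widehat\theta_{\rm FB}-\theta)^2;\mathcal G^c]=O(\lambda n^{-2/3})$.

*Proof.* Here and below, $C$ denotes a constant that may depend on the model. The biases satisfy
$$|\mathbb E\tilde\theta-\theta|\le Ch^2\omega(2h)=o(n^{-1/3}),\qquad|\mathbb E\widehat B-B|\le C\omega(2h)=o(1).$$
Before truncation, each summand of $\widehat\eta^2$ has mean $\eta^2(h)$, and these summands are uniformly integrable. Hence $\mathbb E\widehat\eta^2\to\eta^2$. Since $m\ge\lambda n/2$,
$$Var(\tilde\theta)\le C\lambda^5n^{-2/3},\qquad Var(\widehat B)\le C\lambda^{17},\qquad Var(\widehat\eta^2)\le C/(n\lambda^3).$$
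Let $\mathcal G$ be the event that the three estimates are within $\lambda n^{-1/3}$, $\lambda$, and $\lambda$ of their respective means. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)=O(\lambda^3)$.

For any pilot outcome,
$$\widehat\theta_{\rm FB}-\theta=\frac1N\sum_kb(\delta_k)+\frac1N\sum_k\frac{\epsilon_k(\delta_k)}{\delta_k}.$$
By the projection step, the first term is at most $C\lambda^{-1}n^{-1/3}$ in absolute value. The second is a sum of martingale differences with total variance at most $C\lambda^{-1}n^{-2/3}$. The conditional MSE is therefore at most $C\lambda^{-2}n^{-2/3}$. Multiplying by $\mathbb P(\mathcal G^c)$ finishes the proof. □

## 5 OPTIMIZING FINITE-DIFFERENCE PERFORMANCE

We first bound every tuning rule from below. A rule may use very small sizes or very large weights, so its error need not resemble a diffusion. The convexity of $\Phi$ lets us handle such steps directly.

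**Theorem 2** Under Assumptions 1 and 2, $\liminf_{n\to\infty}\mathrm{MSE}_n^*/R_n\ge\kappa$.

*Proof.* Replacing $f$ by $-f$ if necessary, assume $B>0$. For a run of size $\delta$, let $\mu=b(\delta)/a_n$ and $s=\eta(\delta)/(a_n\delta)$. For small $\delta$ we can write $(Y(\delta)-\theta)/a_n=\mu+s\xi$, where $\xi$ has mean zero and variance one. We use only the following property of the runs.

**(P)** Always $\mu>0$. For each fixed $\bar\mu$, uniformly over runs with $\mu\le\bar\mu$, we have $\mu s^2\ge(1-o(1))n$, and the variables $\xi^2$ are uniformly integrable for large $n$.

This holds because $\mu\le\bar\mu$ forces $\delta\to0$, by the choice of $\bar\delta$, and
$$\mu s^2=n\,\frac{b(\delta)}{B\delta^2}\,\frac{\eta^2(\delta)}{\eta^2}.$$
Uniform integrability and unit variance also give $\mathbb E\xi^+=\mathbb E|\xi|/2\ge c_0>0$ for these runs.

Fix $\alpha,\gamma\in(0,1)$ and $L\ge1$. In this proof, set
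$$X_k=\sum_{i\le k}w_i\frac{Y_i-\theta}{a_n},\qquad\tau_k=1+\alpha-\frac kn,\qquad y_k=\gamma\Big(1+\alpha-\sum_{i\le k}w_i\Big)\tau_k^{-1/3}.$$
All $y_k$ lie in $J=[\gamma\alpha/2,\,2\alpha^{-1/3}]$. Also $y_0=\gamma(1+\alpha)^{2/3}$ and $y_n=\gamma\alpha^{2/3}$.

Consider run $k$, and write $\mathbb E'$ for expectation given the past and the choice $(\delta_k,w_k)$. Abbreviate $x=X_{k-1}$, $y=y_{k-1}$, $w=w_k$, and $\tau=\tau_k$. Then
$$y_k-y=(1+o(1))\frac y{3n\tau}-\gamma w\tau^{-1/3}, \tag{11}$$
where the first term is positive. All $o(1)$ terms are uniform over rules and runs. Jensen's inequality and the tangent-plane inequality give
$$\mathbb E'\Phi(X_k,y_k)-\Phi\ \ge\ w\mu\,\Phi_x-\gamma w\tau^{-1/3}\Phi_y, \tag{12}$$
where functions without arguments are evaluated at $(x,y)$.

We claim that, for large $n$,
$$\mathbb E'\Phi(X_k,y_k)\ge\Phi(x,y)\quad\text{whenever }|x|\le L. \tag{13}$$
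On $[-L,L]\times J$, the functions $v(x/y)$, $\Phi_x$, $\Phi_y$, and $\Phi_{xx}$ are bounded above and away from zero. Let $\bar\mu$ be $3\alpha^{-1/3}$ times the maximum of $v(x/y)$ on this set.

*Case 1: $\mu\ge\bar\mu$.* The claim follows from (12) and (7).

*Case 2: $\mu<\bar\mu$ and $w\ge n^{-1/3}$.* By (P), $ws\ge n^{1/6}/\sqrt{2\bar\mu}$. By (6) and Jensen's inequality,
$$\mathbb E'\Phi(X_k,y_k)\ge\big((c_0ws-L)^+\big)^2\to\infty,$$
while $\Phi(x,y)$ is bounded.

*Case 3: $\mu<\bar\mu$ and $w<n^{-1/3}$.* Let $\zeta=\min(ws,n^{-1/8})$. The function $c\mapsto\mathbb E'\Phi(x+w\mu+c\xi,y_k)$ is convex and minimized at $c=0$, so it is nondecreasing for $c\ge0$. Reduce $c$ from $ws$ to $\zeta$, and apply the tangent-plane inequality at $(x+\zeta\xi,y)$. This gives
$$\mathbb E'\Phi(X_k,y_k)\ge\mathbb E'\big[\big(\Phi+w\mu\Phi_x+(y_k-y)\Phi_y\big)(x+\zeta\xi,y)\big].$$
Since $\Phi_{xx}$ is bounded and continuous and $\xi^2$ is uniformly integrable,
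$$\mathbb E'\Phi(x+\zeta\xi,y)=\Phi+\tfrac12\zeta^2(\Phi_{xx}+o(1)).$$
By (3) and (8), $\Phi_x$ and $\Phi_y$ grow at most linearly in $x$. Their expectations at $(x+\zeta\xi,y)$ therefore differ from their values at $(x,y)$ by $o(1)$. Using (7) and (11), we obtain
$$\frac{\mathbb E'\Phi(X_k,y_k)-\Phi}{\Phi_x}\ge(1-o(1))\Big(w\mu+\frac{v^2\zeta^2}y+\frac{vy}{n\tau}\Big)-(1+o(1))\,3\gamma vw\tau^{-1/3}.$$
If $\zeta=n^{-1/8}$, the term $v^2\zeta^2/y$ has order $n^{-1/4}$ and dominates the negative term. If $\zeta=ws$, the arithmetic–geometric mean inequality and (P) give
$$w\mu+\frac{v^2w^2s^2}y+\frac{vy}{n\tau}\ge3vw\Big(\frac{\mu s^2}{n\tau}\Big)^{1/3}\ge(1-o(1))\,3vw\tau^{-1/3}.$$
Since $\gamma<1$, this proves (13).

For $x<-L$, (3) and (8) give $\Phi_y\le18y^2/L$. By (12), the expected increment of $\Phi$ is then at least $-C_\alpha w/L$, where $C_\alpha$ denotes a constant depending on $\alpha$.

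Let $T$ be the first $k$ with $X_k>L$, or $T=n$ if there is none. Summing the increments up to $T$ and using $\sum w_k=1$ yields
$$y_0^2\phi(0)\le\mathbb E\Phi(X_T,y_T)+C_\alpha/L .$$
Either $X_T>L$ or $T=n$, so (6) gives
$$\sqrt{\Phi(X_T,y_T)}\le(1+C_\alpha/L)X_T^++\alpha^{2/3}\sqrt{\phi(0)} .$$
Since $\mu>0$, the conditional expected increments of $(X_k^+)^2$ are nonnegative, and hence $\mathbb E(X_T^+)^2\le\mathbb EX_n^2$. Both stopping arguments involve nonnegative processes and finitely many steps, so they remain valid if an expectation is infinite. Minkowski's inequality now gives
$$\sqrt{\big(y_0^2\phi(0)-C_\alpha/L\big)^+}\le(1+C_\alpha/L)\sqrt{\mathbb EX_n^2}+\alpha^{2/3}\sqrt{\phi(0)} .$$
Take the infimum over rules. Then let $n\to\infty$, $L\to\infty$, $\alpha\to0$, and $\gamma\to1$, in that order. We obtain $\liminf\mathrm{MSE}_n^*/a_n^2\ge\phi(0)$, which is the assertion by (1) and (5). □

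Our main theorem shows that FB-CFD attains this bound. In particular, unequal weights and knowledge of the model bring no further first-order gain.

**Theorem 3** Suppose Assumptions 1 and 2 hold, and let $\mathrm{MSE}_{\rm FB}=\mathbb E(\widehat\theta_{\rm FB}-\theta)^2$. Then
$$\lim_{\lambda\to0}\ \limsup_{n\to\infty}\Big|\frac{\mathrm{MSE}_{\rm FB}}{R_n}-\kappa\Big|=0,\qquad\lim_{n\to\infty}\frac{\mathrm{MSE}_n^*}{R_n}=\kappa. \tag{14}$$
If $f^{(3)}$ is also Hölder continuous near $x_0$, with any positive exponent, then the choice $\lambda=1/\log n$ gives $\mathrm{MSE}_{\rm FB}/R_n\to\kappa$.

*Proof.* We first show that, along every admissible sequence,
$$\limsup\mathrm{MSE}_{\rm FB}/R_n\le\kappa. \tag{15}$$
We use the notation of Algorithm 1 and condition on a pilot outcome in $\mathcal G$. All estimates are uniform over such outcomes. By Theorem 1, $\hat a/a_n\to1$ and
$$\widehat\theta_{\rm FB}-\theta=\tilde\theta-\theta+\hat aX_N=\hat a\,(X_N+o(1)).$$
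The event $\mathcal G^c$ is negligible by the same theorem. It therefore suffices to prove $\limsup\mathbb EX_N^2\le\phi(0)$.

Write $\mathbb E_k$ for expectation given the first $k$ runs of the M-stage, and let $u_k=\widehat B\delta_{k+1}^2/\hat a$. Then $u_k$ is the projection of $u^*(\tau_k,X_k)$ onto an interval $[\underline u,\bar u]$, with $\underline u$ of order $\lambda$ and $\bar u$ of order $1/\lambda$. The increments are
$$\Delta_k:=X_{k+1}-X_k=\frac{d_k}N+\frac{\xi_k}{\sqrt{Nu_k}},\qquad d_k=(1+o(1))u_k+o(1).$$
Here $d_k$ is known before the run, $\mathbb E_k\xi_k=0$, and $\mathbb E_k\xi_k^2=1+o(1)$. The conditional laws of $\xi_k^2$ are uniformly integrable. For large $n$, (3) gives
$$\min\Big\{\bar u,\frac{X_k^-}{3\tau_k}\Big\}\le u_k\le\tau_k^{-1/3}+\frac{X_k^-}{3\tau_k},\qquad\frac1{u_k}\le\sqrt{6+2X_k^+}. \tag{16}$$
Since also $d_k^2/N\to0$, it follows that
$$\mathbb E_k\Delta_k^2\le\frac{C(1+X_k^+)}N,\qquad d_k\ge\frac{u_k}2\ \text{ if }X_k\le0,\qquad d_k\le3\tau_k^{-1/3}\ \text{ if }X_k\ge0. \tag{17}$$

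*Step 1: bounded second moments.* By (17),
$$\mathbb E_kX_{k+1}^2\le X_k^2+C\tau_k^{-1/3}(1+X_k^2)/N .$$
Since $N^{-1}\sum_k\tau_k^{-1/3}\le3/2$, the discrete Gronwall inequality gives $\max_k\mathbb EX_k^2\le C$.

*Step 2: the positive part.* Fix $\alpha\in(0,1)$ and $L\ge1$, and let $K=\lfloor(1-\alpha)N\rfloor$. For $k<K$, put
$$D_k=\mathbb E_kV(\tau_{k+1},X_{k+1})-V(\tau_k,X_k).$$
If $|X_k|\le L$, the projection is inactive for large $n$, and $u_k$ lies in a fixed compact subset of $(0,\infty)$. The function $V_{xx}$ is bounded and continuous, and $N\Delta_k^2$ is conditionally uniformly integrable. Taylor's formula and (9) give
$$D_k=\frac1N\Big(-V_\tau+u_kV_x+\frac{V_{xx}}{2u_k}+o(1)\Big)=o(1/N).$$
For arbitrary $X_k$, the inequalities $V_\tau\ge0$, (8), (16), and (17) give
$$D_k\le V_x(\tau_k,X_k)\,d_k/N+2\,\mathbb E_k\Delta_k^2\le C_\alpha(1+|X_k|)/N .$$
By Step 1, $\mathbb E[1+|X_k|;|X_k|>L]\le C/L$. Sum over $k<K$, and let $n\to\infty$ and then $L\to\infty$. With (6), this yields
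$$\limsup\mathbb E(X_K^+)^2\le\limsup\mathbb EV(\tau_K,X_K)\le V(1,0)=\phi(0).$$

For the remaining runs, use $((x+\Delta)^+)^2\le(x^+)^2+2x^+\Delta+\Delta^2$. By (17) and Step 1, run $k+1$ increases $\mathbb E(X_k^+)^2$ by at most $C\tau_k^{-1/3}/N$. These terms sum to at most $C\tau_K^{2/3}$. Letting $\alpha\to0$ gives
$$\limsup\mathbb E(X_N^+)^2\le\phi(0). \tag{18}$$

*Step 3: the lower tail.* Fix $L\ge1$ and let $F(x)=((x+2L)^-)^2$. Then
$$F(x+\Delta)\le F(x)+F'(x)\Delta+\Delta^2\,\mathbf 1\{x<-L\text{ or }\Delta<-L\}.$$
By (17), $F'(X_k)d_k\le0$. By (17) and Step 1, $\mathbb E[\Delta_k^2;X_k<-L]\le C/(NL^2)$.

For large $n$, the event $\Delta_k<-L$ forces $|\xi_k|\ge\frac12\sqrt{N\underline u}\to\infty$ and $\Delta_k^2\le4\xi_k^2/(Nu_k)$. Uniform integrability, (16), and Step 1 therefore give $\mathbb E[\Delta_k^2;\Delta_k<-L]=o(1/N)$.

Summing gives $\max_k\mathbb EF(X_k)\le C/L^2+o(1)$. Since $x^2\le4F(x)$ for $x\le-4L$, we conclude that
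$$\max_k\mathbb E[(X_k^-)^2;X_k^->L_n]\to0\quad\text{whenever }L_n\to\infty. \tag{19}$$

*Step 4: the negative part.* Let $g_k=\mathbb E(X_k^-)^2$. By (17) and Step 1,
$$g_{k+1}\le g_k-\frac1N\mathbb E[X_k^-u_k]+\frac CN. \tag{20}$$
Take $\alpha$ and $K$ as in Step 2. If $k<K$ and $X_k^-\le3\alpha\bar u$, then (16) gives $u_k\ge X_k^-/(3\tau_k)$. Apply (19) with $L_n=3\alpha\bar u$. For large $n$ we obtain
$$g_{k+1}\le\Big(1-\frac1{3N\tau_k}\Big)g_k+\frac CN,\qquad k<K,$$
with $C$ independent of $\alpha$. The inequality $1-1/(3j)\le(j/(j+1))^{1/3}$ gives
$$\prod_{k<i<K}\Big(1-\frac1{3N\tau_i}\Big)\le\Big(\frac{\alpha+2/N}{\tau_k}\Big)^{1/3}.$$
As $g_0=0$, it follows that $\limsup g_K\le C\alpha^{1/3}$. By (20), $g_N\le g_K+C\tau_K$. Letting $\alpha\to0$ shows that $g_N\to0$. Together with (18), this proves (15).

*Step 5: the limits in the statement.* For fixed $\lambda$, or for $\lambda=1/\log n$, FB-CFD is a tuning rule once $n$ is large. Theorem 2 thus supplies all the required lower bounds.

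In the Hölder case, $\omega(r)=O(r^\beta)$ for some $\beta>0$. The choice $\lambda=1/\log n$ is then admissible, and (15) proves the last assertion.

If the first limit in (14) failed, there would be $\kappa'>\kappa$ and $\lambda_j\to0$ such that, for each $j$, $\mathrm{MSE}_{\rm FB}/R_n>\kappa'$ for infinitely many $n$. Since $\omega(2h)\to0$ for fixed $\lambda$, we could choose such $n_j$ large enough to make $(n_j,\lambda_j)$ admissible. This contradicts (15). The second limit in (14) follows from the first and Theorem 2. □

## 6 NUMERICAL VALUE OF THE CONSTANT

It remains to show that $\kappa$ is smaller than one. Two rational bounds on the solution of (2) locate it within $0.01$.

**Theorem 4** We have $0.84<\kappa<0.85$.

*Proof.* Regard $p=q-1\in(0,1)$ as a function of $t=3v^3\in(0,\infty)$, and use a dot for $d/dt$. From (2), $dq/dz=-2pq/(3v)+2v^2(1-p)$ and $dt/dz=-3v^2p$. Hence
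$$\tfrac32\,p\dot p=p(1+p)/t-(1-p). \tag{21}$$
The positive function $\nu=t/p-t$ therefore satisfies
$$\tfrac32\,p^2\dot\nu=\nu-\big(1-\tfrac12p+\tfrac32p^2\big).$$

The expression in parentheses is at least $23/24$. If $\nu<23/24$ at some point, then $\dot\nu\le\frac23(\nu-23/24)$ from that point on, and $\nu$ reaches zero. This is impossible, so $\nu\ge23/24$.

Next, wherever $\nu\ge1+t/6$, we have $p<6/7$ and $t/6\ge p/(6-7p)$. At such points,
$$\tfrac32p^2\big(\dot\nu-\tfrac16\big)\ge\frac p{6-7p}+\frac p2-\frac74p^2=\frac{p(7p-4)^2}{4(6-7p)}\ge0 .$$
Thus, if $\nu>1+t/6$ at some point, this inequality persists. Then $p<6/7$ thereafter, and (21) gives $\frac32p\dot p\le2/t-1/7$, which eventually makes $p^2$ negative. Hence $\nu\le1+t/6$. We have shown that
$$\frac{6t}{6+7t}\le p(t)\le\frac{24t}{23+24t}. \tag{22}$$

Define
$$H(t)=3\Big(\frac{2t}3\Big)^{2/3}\exp\Big(-\frac43\int_0^t\frac{ds}{1+p(s)}\Big).$$
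By (4) and (5), $\kappa=H(3v(0)^3)$. The derivative of $\log H$ has the sign of $q-2t=2v^2z$. Since $z$ decreases with $t$, it follows that $\kappa=\max_tH(t)$.

The lower bound in (22) gives
$$\kappa\ge H(9/13)\ge3\,(6/13)^{2/3}e^{-84/169}(2/5)^{48/169}>0.84,$$
the last expression being approximately $0.8402$. The upper bound in (22) gives
$$H(t)\le3\,(2t/3)^{2/3}e^{-2t/3}(1+48t/23)^{-23/72}.$$
The right side is maximized at the positive root of $48t^2-2t-23$. Its value there is approximately $0.8490$, which is less than $0.85$. □

## 7 MOVING THE CENTER OF THE DIFFERENCE

Every two-point difference quotient has the form
$$Y(c,\delta)=\frac{\hat f(x_0+c+\delta)-\hat f(x_0+c-\delta)}{2\delta}.$$
We now allow a rule to choose $c_k$ as well, subject to $|c_k|+\delta_k\le\bar\delta$. Evaluating a smoother slightly away from the target to reduce its bias is known as skewing (Choi and Hall 1998). Part (b) below applies that idea with an estimated displacement.

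**Theorem 5** Suppose Assumptions 1 and 2 hold, $\bar\delta$ is sufficiently small, and $A=f^{(2)}(x_0)$.

(a) If $A=0$, the infimum of the MSE over the enlarged class is still $(\kappa+o(1))R_n$.

(b) If $A\ne0$ and $f$ is five-times continuously differentiable near $x_0$, then a two-stage rule that does not know the model has MSE $O(n^{-4/5})$. Its output is a plain average at one center and one size.

*Proof.* (a) Here $f^{(1)}(x_0+t)-\theta=3Bt^2(1+o(1))$ as $t\to0$. Averaging over $[c-\delta,c+\delta]$ shows that the bias of $Y(c,\delta)$ is $B(\delta^2+3c^2)(1+o(1))$ as $|c|+\delta\to0$. For small $\bar\delta$, the bias thus has the sign of $B$, and bounded $\mu$ forces $c,\delta\to0$. Property (P) follows, so the proof of Theorem 2 applies. Theorem 3 gives the upper bound.

(b) Let $\delta=n^{-1/10}$. Make $\lfloor n/8\rfloor$ pilot runs at each of $(0,\delta)$, $(0,2\delta)$, $(\delta,\delta)$, and $(-\delta,\delta)$. Put
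$$\widehat B=\frac{\bar Y(0,2\delta)-\bar Y(0,\delta)}{3\delta^2},\qquad\widehat A=\frac{\bar Y(\delta,\delta)-\bar Y(-\delta,\delta)}{2\delta}.$$
Both biases are $O(\delta^2)$, and the variances are $O(\delta^4)$ and $O(\delta^6)$, respectively. Let $r=B/A$. Let $\hat r$ be the projection of $\widehat B/\widehat A$ onto $[-1/\delta,1/\delta]$, with $\hat r=0$ if $\widehat A=0$.

For large $n$, on the event $|\widehat A|\ge|A|/2$,
$$|\hat r-r|\le C(|\widehat B-B|+|\widehat A-A|).$$
The complementary event has probability $O(\delta^6)$, and always $|\hat r-r|\le2/\delta$. Hence $\mathbb E(\hat r-r)^2=O(\delta^4)$ and $\mathbb E\hat r^4=O(1)$.

Average the remaining runs at $(c,\delta)$, where $c=-\hat r\delta^2$, so that $|c|\le\delta$. By Taylor's formula, the conditional bias is
$$Ac+B\delta^2+O(c^2+\delta^4)=A(r-\hat r)\delta^2+O\big((1+\hat r^2)\delta^4\big).$$
Its expected square is $O(\delta^8)$. The conditional variance is $O(1/(n\delta^2))$. Both are $O(n^{-4/5})$. □

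## 8 CONCLUSION

The best common perturbation size does not give the smallest error attainable by tuning central differences. Under Assumptions 1 and 2, the smallest first-order MSE over sequentially chosen small sizes and nonnegative weights is $\kappa R_n$, with $0.84<\kappa<0.85$. A plain average guided by a pilot and one universal feedback function attains it as the pilot fraction vanishes.

These results are asymptotic for a fixed univariate model. The pilot settings were chosen to keep the proofs short, and we make no claim about performance at moderate budgets. Finite-sample calibration, the rate of convergence to $\kappa$, and the corresponding control problem in several dimensions remain open.

## REFERENCES

Choi, E., and P. Hall. 1998. "On bias reduction in local linear smoothing". *Biometrika* 85(2):333–345.

Fleming, W. H., and H. M. Soner. 2006. *Controlled Markov Processes and Viscosity Solutions*. 2nd ed. Springer.

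Fox, B. L., and P. W. Glynn. 1989. "Replication schemes for limiting expectations". *Probability in the Engineering and Informational Sciences* 3(3):299–318.

Lam, H., H. Li, and X. Zhang. 2021. "Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations". *Operations Research Letters* 49(1). arXiv:2007.04443.

Lam, H., X. Zhang, and X. Zhang. 2023. "Enhanced balancing of bias-variance tradeoff in stochastic estimation: A minimax perspective". *Operations Research* 71(6). arXiv:1902.04673.

Li, H., and H. Lam. 2020. "Optimally tuning finite-difference estimators". In *Proceedings of the 2020 Winter Simulation Conference*.

Li, H., H. Lam, and Y. Peng. 2026. "Near-oracle robustification of finite-difference stochastic gradient estimators via cheap pilot calibration". arXiv:2607.23725.

Liang, G., G. Liu, and K. Zhang. 2024. "A correlation-induced finite difference estimator". arXiv:2405.05638.

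Zazanis, M. A., and R. Suri. 1993. "Convergence rates of finite-difference sensitivity estimates for stochastic systems". *Operations Research* 41(4):694–703.
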